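# Holonomy and Parameter Drift in Linear-in-Parameter Networks for Learning and Adaptive Control

Claude

*Autonomous unpublished manuscript*

## Abstract

A wavelet or radial basis function network with fixed nodes is usually trained on-line by the gradient law. If the network represents the target exactly, a Lyapunov argument bounds the weights for all inputs. We study what happens when it does not.

For slowly varying inputs the law acts as a parallel transport, and we determine the weights that this transport can reach. Under a rank condition, which needs at least two input variables, any nonzero approximation error makes every weight vector reachable, provided only that it fits the target at the final input. The constant-gain LMS algorithm can therefore be led arbitrarily close to any such vector by noise-free data, with all its errors arbitrarily small. Its weights can also diverge while its errors tend to zero.

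We then consider direct adaptive control without leakage or dead zone. For multi-output plants controlled without switching, the same conclusions hold with arbitrarily slow references, if the rank condition and the mismatch hold on the set points. For single-output plants with bounded nonlinearity, and bounded nodes including a bias, the weights have a bound independent of the reference if and only if the switching gain is at least the best uniform approximation error. The references used for this converse may be fast. For a class of second-order single-output loops without switching, we also obtain divergence with a reference whose first two derivatives are bounded.

# Chapter 1. Introduction

A network that learns on-line is judged by the errors it makes on the inputs it happens to meet. One hopes that when these errors stay small for a long time, and the inputs keep covering the region of interest, the stored function is close to the true one. For networks that are linear in their weights, the standard Lyapunov theory starts from the case in which the true function is itself a network. A finite network is almost never exact, so it matters how much of that theory survives a small approximation error.

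Sanner and Slotine [13] used Gaussian networks for direct adaptive control, and the thesis [1] did the same with multi-dimensional wavelet networks. In [1], boundedness is proved when a switching term dominates the approximation error. That work leaves three concerns unresolved (Sections 5.3 and 6.4):

1. The assumed error bound may fail while the network is still being built.
2. Continued adaptation may erase what was learnt, even when the nodes are local.
3. The role of persistency of excitation is unclear.

Rohrs et al. [12], Ioannou and Kokotović [7], and Sethares et al. [14] showed that gradient laws can drift under suitably chosen disturbances or unmodelled dynamics. An approximation error is different. It is a fixed function of the input and cannot be chosen to suit the argument. We ask, for a *given* network and a *given* target, which weights can be produced by the choice of inputs alone.

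In chapter 2 we answer this for slowly varying inputs, under a rank condition that needs two or more input variables. If the target is a network, the reachable weights form spheres. Otherwise all weights that fit the final input are reachable, however small the approximation error.

Chapter 3 carries this over to the LMS algorithm. Vanishing errors, local nodes and positive average excitation, even taken together, do not prevent the weights from diverging.

Chapter 4 relates the results to earlier work. In chapter 5 we treat the controller of [1] with unit input gain and no dead zone. We show in particular that its condition on the switching gain is exactly the condition for a bound valid for all references. Chapter 6 gives conclusions, and the proofs are in Appendix A.

# Chapter 2. Slowly Varying Inputs and Holonomy

## 2.1 Transport of the Weights

Let $X\subset\mathbb R^d$ be open and connected. The nodes $\varphi=(\varphi_1,\dots,\varphi_N)^T$ and the target $f$ are real $C^\infty$ functions on $X$, and $\varphi(x)\ne0$ for all $x$. A *network* is a function $\theta^T\varphi$, and its *error* is $r_\theta=f-\theta^T\varphi$. Put

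$$H_x=\{\theta:r_\theta(x)=0\},\qquad M=\{(x,\theta):\theta\in H_x\}.$$

The gradient law moves $\theta$ along $\varphi(x)$, the normal of the hyperplane $H_x$. When $x$ varies slowly it keeps $\theta$ near $H_x$. This suggests the following definition. Paths $\Gamma:[0,1]\to X$ are taken to be smooth and constant near their ends, which any piecewise smooth path becomes after reparametrization.

**Definition.** A curve $\Theta(\sigma)$ is *horizontal* over $\Gamma$ if $\Theta(\sigma)\in H_{\Gamma(\sigma)}$ and $\Theta'(\sigma)$ is a multiple of $\varphi(\Gamma(\sigma))$ for all $\sigma$.

Write $\nu=\varphi/|\varphi|$ and $h=f/|\varphi|$. Along $\Gamma$, the horizontal curves are the solutions of

$$\Theta'=(h'-\Theta^T\nu')\,\nu,\qquad \Theta(0)\in H_{\Gamma(0)}. \tag{2.1}$$

Let the columns of $F(0)$ be an orthonormal basis of $\nu(0)^\perp$, and let $F'=-\nu\nu'^TF$. The columns of $F$ then remain an orthonormal basis of $\nu^\perp$, and

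$$(F^T\Theta)'=-h\,F^T\nu'. \tag{2.2}$$

The right side does not involve $\Theta$. Hence the *transport* $\Theta(0)\mapsto\Theta(1)$ is an affine isometry of $H_{\Gamma(0)}$ onto $H_{\Gamma(1)}$. For a loop it is called the *holonomy*.

As an example, take $\varphi=(\cos x_1,\sin x_1)^T$ and $f=\delta x_2$. By (2.2), a loop translates the weights by $-\delta\oint x_2\,dx_1$, which is $\delta$ times the enclosed area. Repeating the loop sends the weights to infinity, although the error at the current input is always zero.

## 2.2 The Reachable Weights

Let $\Phi=(\varphi,f):X\to\mathbb R^{N+1}$. Call $x$ *regular* if

$$\dim\operatorname{span}\{\Phi(x),\partial_1\Phi(x),\dots,\partial_d\Phi(x)\}\ge3.$$

This says that the hyperplane $H_x$ can move in two independent ways.

**Assumptions:**

(A1) The nodes are linearly independent on $X$.

(A2) Either every point of $X$ is regular, or $\varphi$ and $f$ are real analytic and some point is regular.

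Assumption (A1) is only a normalization. In general the weights move within $W=\operatorname{span}\varphi(X)$, their component in $W^\perp$ has no effect, and $\mathbb R^N$ can be replaced by $W$.

**Theorem 1.** *Assume (A1) and (A2).*

*(a) Suppose $f$ is not a network. For every $x_0\in X$, every translation of $H_{x_0}$ is the holonomy of a loop at $x_0$, which can be made to pass through any given finite subset of $X$. Any two points of $M$ are joined by a horizontal curve.*

*(b) Suppose $f=\theta_*^T\varphi$. Two points $(x_0,\theta_0)$ and $(x_1,\theta_1)$ of $M$ are joined by a horizontal curve if and only if $|\theta_0-\theta_*|=|\theta_1-\theta_*|$.*

*(c) In case (a), if $\varphi$ and $f$ are analytic, the curve joining two points can be kept inside any connected open subset of $M$ containing them.*

The proof is given in Appendix A.1.

Some rank condition is needed. If no point is regular, as happens when $d=1$, the curvature (A.1) vanishes and contractible loops have trivial holonomy. For analytic data on a simply connected region, Theorem 1 and this remark together cover every case.

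## 2.3 Networks that Satisfy the Assumptions

Let $d\ge2$. If the network reproduces the functions $1$, $x_1$ and $x_2$, every point is regular for every $f$. The nodes may then have compact support.

More generally, $x$ is regular if the network has a bias (a constant node) and two nodes whose gradients at $x$ are independent. Any two Gaussian or Mexican hat nodes $\psi_1,\psi_2$ with different centers, radial or tensor product, have such a point in $X$.

To see this, suppose their gradients are dependent throughout $X$, and hence throughout $\mathbb R^d$. Then $\psi_2$ is constant on the small level surfaces around the peak of $\psi_1$. These are symmetric about the center of $\psi_1$. By analyticity $\psi_2$ is symmetric about both centers, and is therefore periodic, which is false. Thus (A2) holds for these networks with every analytic target, on a region as small as we please.

# Chapter 3. Sequential Learning

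## 3.1 The LMS Algorithm

The LMS algorithm [21], given exact values of the target, is

$$\theta_{k+1}=\theta_k+\gamma\,r_k\,\varphi(x_k),\qquad r_k=f(x_k)-\theta_k^T\varphi(x_k).$$

We allow any constant gain with $0<\gamma|\varphi|^2<2$ on $X$. For $c>0$ and $0<\alpha\le\frac12$, define

$$\sigma(t)=c\,\big((1+t)^\alpha-1\big). \tag{3.1}$$

**Theorem 2.** *Assume (A1) and (A2). Suppose $f$ is not a network and $\theta_0\in H_{x_0}$.*

*(a) Let $\theta^\sharp$ be any weight vector whose error vanishes somewhere in $X$, and let $\epsilon>0$. There are inputs $x_0,\dots,x_T$ such that*

$$|x_{k+1}-x_k|<\epsilon,\qquad |r_k|<\epsilon\quad\text{for all }k,\qquad |\theta_T-\theta^\sharp|<\epsilon.$$

*(b) Let $\Gamma$ be a loop at $x_0$, extended periodically, whose holonomy is translation by $v\neq0$. Put $x_k=\Gamma(\sigma(k))$. There is a constant $C$ such that, for all small $c$ and all $k$,*

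$$|r_k|\le Cc\,(1+k)^{\alpha-1/2},\qquad \big|\,|\theta_k|-|v|\sigma(k)\big|\le C\,(1+c\,\sigma(k)).$$

*In particular, $|\theta_k|$ grows like $k^\alpha$.*

The proof is given in Appendix A.2. It also shows that $|\theta_k|=O(\sqrt k)$ for all inputs in a compact subset of $X$. The largest possible order of growth is therefore attained for every inexact target covered by the assumptions. For $\alpha<\frac12$, the errors tend to zero while the weights diverge.

## 3.2 Random Inputs

The same weights are eventually visited when the inputs are random.

**Corollary.** *Assume (A1) and (A2). Let $\varphi$ and $f$ be bounded, with $\gamma\sup|\varphi|^2<2$. Let the inputs be independent, with a common distribution of full support in $X$, and let $\theta_0$ be arbitrary. If $f=\theta_*^T\varphi$, then $\theta_k\to\theta_*$ almost surely. Otherwise, almost surely, every weight vector whose error vanishes somewhere in $X$ is a limit point of $(\theta_k)$, and the sequence is unbounded.*

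The first alternative is classical. The proof is given in Appendix A.3.

## 3.3 Locality, Excitation and Projection

These results make no distinction between local and global nodes. Locality limits the effect of one update, but it does not limit what the updates accumulate to.

Nor do the inputs neglect any node. In Theorem 2(b) the numbers $\sigma(k)$ are equidistributed modulo one, so

$$\frac1T\sum_{k<T}\varphi(x_k)\varphi(x_k)^T\longrightarrow\int_0^1\varphi(\Gamma)\varphi(\Gamma)^T\,d\sigma.$$

By Theorem 1(a) we can make the limit positive definite. Classical persistency of excitation asks for positivity over windows of *fixed* length. It cannot be weakened to positivity on average for any inexact target satisfying the assumptions.

Finally, the weights in Theorem 2(a) stay uniformly close to the chosen horizontal curve. For analytic data, Theorem 1(c) keeps this curve near any prescribed path in $M$. A projection onto a convex set whose interior contains the weights of that path never acts, and so cannot stop the steering.

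# Chapter 4. Connection to Existing Results

## 4.1 Parameter Drift and Excitation

Sethares, Lawrence, Johnson and Bitmead [14] explained drift in LMS by the interaction of a disturbance with decaying excitation. Anderson [3] connected lack of excitation with bursting, and Chen and Chang [4] observed late instability in CMAC controllers. Kurdila, Narcowich and Ward [11], and Wang and Hill [19], gave positive results for radial basis networks whose inputs return regularly to the centers.

Theorem 5 below uses the decaying-excitation idea of [14]. Theorems 1 to 4 use other mechanisms. To our knowledge, neither the reachable set for a given network and target nor the exact threshold of Theorem 4 has been determined before.

Aharoni, Duchet and Wajnryb [2] proved that successive projections onto finitely many hyperplanes stay bounded. Theorem 2, applied to $\nu$ and $h$ with $\gamma=1$, shows that this fails for the smooth families of chapter 2 whenever the hyperplanes have no common point.

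## 4.2 Forgetting and Data Ordering

Weaver, Baird and Polycarpou [20] quantified interference in local networks. Evron et al. [5] analyzed forgetting in linear regression through products of projections, in the exactly representable case. Shumailov et al. [16] showed experimentally that the order of clean data can be used to manipulate training. Theorem 2(a) describes the freedom available, for linear-in-parameter models, to someone who selects and orders clean samples.

## 4.3 Geometric Methods

That slowly moving projections produce a parallel transport goes back to Kato [9]. In robotics, Shamir and Yomdin [15] used Lie brackets to decide when minimum-norm motions of a redundant arm are repeatable. Sinha and Druga [18] recently tested numerically whether network parameters return when the *target* is moved around a loop. Here the target is fixed and the input moves.

Our tools are the standard theory of holonomy [10, 17], the theorems of Nagano and Chow [8], and the approximation of convex combinations of controls by rapid switching.

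# Chapter 5. Adaptive Control of Nonlinear Systems

## 5.1 Problem Formulation

Consider $d$ channels in canonical form,

$$y_l^{(n)}=f_l(x)+u_l,\qquad x=(y,\dot y,\dots,y^{(n-1)})\in\mathbb R^{dn},$$

where $f_l$ and the nodes $\varphi$ are smooth on $\mathbb R^{dn}$. The case treated in [1] is $d=1$. Each channel has its own weights, and we suppress the index $l$.

Let $y_{\rm ref}$ be the reference. Let $e\in\mathbb R^n$ consist of $y-y_{\rm ref}$ and its first $n-1$ derivatives. Choose gains $\kappa\in\mathbb R^n$ so that the companion matrix $A$ with last row $-\kappa^T$ is Hurwitz. Put $b=(0,\dots,0,1)^T$, take positive definite $P,Q$ with $PA+A^TP=-Q$, and set $s=b^TPe$. The controller is

$$u=y_{\rm ref}^{(n)}-\kappa^Te-\theta^T\varphi(x)-\Delta\operatorname{sgn}s,\qquad \dot\theta=\gamma s\varphi(x),$$

with $\gamma>0$ and $\Delta\ge0$. This gives

$$\dot e=Ae+b\big(f(x)-\theta^T\varphi(x)-\Delta\operatorname{sgn}s\big),\qquad\dot\theta=\gamma s\varphi(x). \tag{5.1}$$

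Solutions are understood in the sense of Filippov [6], with $\operatorname{sgn}0=[-1,1]$.

We construct references by *inversion*. We prescribe the output $y(t)$, solve (5.1) along the resulting $x(t)$ in each channel, and put $y_{\rm ref}=y-e_1$. The prescribed output is then the response of the closed loop to this reference.

## 5.2 Slow References

Let $X\subset\mathbb R^d$ be a connected open set of set points, and identify $y\in X$ with the rest state $(y,0,\dots,0)$. Assume $\varphi\ne0$ on $X$. The restricted nodes need not be independent, so we keep $W=\operatorname{span}\varphi(X)$.

**Theorem 3.** *Let $\Delta=0$. Suppose that in some channel, with weights $\theta$, the restrictions of $\varphi$ and $f$ to $X$ satisfy (A2), and $f$ is not a network on $X$. Let the plant start at rest in $X$, with zero tracking error and zero network error at that point in every channel. Let $\epsilon>0$.*

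*(a) Let $\theta^\sharp\in\theta(0)+W$ have an error that vanishes at some point of $X$. There is a smooth reference on an interval $[0,T]$ for which $|\theta(T)-\theta^\sharp|<\epsilon$, while*

$$|e|,\ |\dot y_{\rm ref}|,\ \dots,\ |y_{\rm ref}^{(n)}| \tag{5.2}$$

*stay below $\epsilon$ in every channel.*

*(b) For each $0<\alpha\le\frac12$ there is a bounded smooth reference on $[0,\infty)$ for which the control is bounded, the quantities (5.2) are at most $\epsilon(1+t)^{\alpha-1/2}$, and $|\theta(t)|/t^\alpha$ lies between two positive constants for large $t$.*

The proof is given in Appendix A.4. For $\alpha<\frac12$ the loop achieves asymptotic tracking while its weights diverge.

## 5.3 The Exact Switching Gain

We now take $d=1$ and place no limit on the speed of the reference.

**Assumptions:** Either $\Omega=\mathbb R^n$, or $n=1$ and $\Omega$ is an open interval. The functions $f$ and $\varphi$ are bounded on $\Omega$. The nodes are independent on $\Omega$, with $\varphi_1\equiv1$ and $N\ge2$. We consider motions whose plant state stays in $\Omega$.

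Let

$$E=\min_\theta\ \sup_\Omega|f-\theta^T\varphi|,$$

and let $\theta_*$ attain the minimum.

**Theorem 4.** *Make the assumptions above.*

*(a) If $\Delta\ge E$, then $e^TPe+|\theta-\theta_*|^2/\gamma$ is non-increasing for every reference.*

*(b) If $\Delta<E$, there is a connected open set $\mathcal S\subset\mathbb R^N$ that contains an affine hyperplane and has the following properties.*

- *From any initial state, a smooth reference brings the weights arbitrarily close to any given point of $\mathcal S$ in finite time.*
- *If $e(0)=0$ and $\theta(0)\in\mathcal S$, then for each $\epsilon>0$ a smooth reference makes the weights follow any given continuous path in $\mathcal S$ from $\theta(0)$ to within $\epsilon$, up to a change of time, with $|e|<\epsilon$ throughout.*

*When $\Delta=0$, the set $\mathcal S$ consists of all $\theta$ whose error takes both signs on $\Omega$.*

Part (a) is the argument of [1, Section 5.2]. Part (b) shows that its hypothesis cannot be relaxed by any amount, for any of these plants and networks, whatever the gains $\kappa$ and $\gamma$. The references in (b) oscillate rapidly, and for $n\ge2$ the state makes brief large excursions. The proof is given in Appendix A.5.

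## 5.4 Second-Order Plants with Bounded References

The simulations in [1] use $d=1$ and $n=2$. In that case divergence needs no fast reference.

**Theorem 5.** *Let $d=1$, $n=2$ and $\Delta=0$. Suppose the network contains a bias and a Gaussian or Mexican hat node, radial or tensor product, centered on the axis $x_2=0$. Let $\mathcal O$ be a sufficiently small closed level curve of that node around its center. Suppose $f$ does not agree on $\mathcal O$ with any network.*

*Then for every initial plant state and initial weight vector there is a smooth reference for which $y_{\rm ref}$, $\dot y_{\rm ref}$, $\ddot y_{\rm ref}$ and $e$ are bounded, and $\liminf_{t\to\infty}|\theta(t)|/\sqrt t>0$.*

The only plants excluded are those whose restriction to $\mathcal O$ lies in a fixed finite-dimensional space. The proof is given in Appendix A.6.

# Chapter 6. Conclusions

## 6.1 Summary

Under the rank condition, the gradient law has two kinds of behavior on slowly varying inputs. An exact network conserves its distance from the true weights. An inexact one can be led to any weights that fit the last input, with no warning from the errors. Reducing the approximation error does not change which weights are reachable. In the single-output setting of Theorem 4, switching restores a bound valid for all references precisely when its gain reaches the best uniform approximation error.

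## 6.2 Future Directions

We have not estimated the length of the loops in Theorem 1 or the waiting times in the Corollary. Both may be very large, and any advantage of local nodes in this respect would have to appear there.

The references of chapter 5 depend on the plant and the initial state, and we do not claim that the resulting motions are stable. Leakage, dead zones and an unknown input gain are not treated. It would also be useful to find the switching threshold when the reference obeys a fixed speed limit.

# Appendix A

## A.1 Proof of Theorem 1

Take $U=X$ if all points are regular. Otherwise let $U\subset X$ be a ball of regular points. In both cases the nodes are independent on $U$, and $f$ is a network on $U$ exactly when it is one on $X$. Passing to the universal cover, we may suppose that $U$ is simply connected.

Equation (2.1) defines a connection whose structure group is the Euclidean group. We use the following facts [10, Chapter II]. The holonomies of loops in $U$ at $x$ form a connected Lie group $G_x$ of isometries of $H_x$. Transport conjugates these groups into one another. The Lie algebra $\mathfrak g_x$ contains the curvature at $x$.

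**Step 1: the curvature.** Let subscripts $i,j$ denote derivatives along any two constant directions, and put $\rho_i=h_i-\theta^T\nu_i$. The horizontal fields are $\partial_i+\rho_i\,\nu\cdot\nabla_\theta$. Since $\nu^T\nu_i=0$, their bracket is the affine vector field on $H_x$ given by

$$B_{ij}(\theta)=\rho_j\nu_i-\rho_i\nu_j=(\nu_j\nu_i^T-\nu_i\nu_j^T)\theta+(h_j\nu_i-h_i\nu_j). \tag{A.1}$$

Up to sign this is the curvature, so $B_{ij}\in\mathfrak g_x$.

Regularity is equivalent to $\operatorname{rank}d(\nu,h)\ge2$. Hence the range $D_x\subset\nu(x)^\perp$ of $d\nu$ is nonzero on $U$. There are two possibilities at each point.

- If $\dim D_x=1$, some $B_{ij}$ is a nonzero constant field along $D_x$.
- If $\dim D_x\ge2$, each plane in $D_x$ is the range of the linear part of some $B_{ij}$. That linear part is skew and has rank two.

**Step 2: a spanning property.** Suppose the subspaces $V_x\subset\nu(x)^\perp$ are carried into one another by the linear part of transport, and $D_x\subset V_x$ for all $x\in U$. We claim that $V_x=\nu(x)^\perp$.

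The linear transport is $w'=-(\nu'^Tw)\nu$. A vector $w\in\nu^\perp$ that starts orthogonal to $V$ stays orthogonal to $V$. Thus $\nu'^Tw=0$, and $w$ is constant along every path. It follows that $w^T\varphi=0$ on $U$, so $w=0$ by (A1).

**Step 3: two cases.** Fix $x\in U$, and let $V^0$ be the space of constant fields in $\mathfrak g_x$. It is invariant under the linear parts of $G_x$. Decompose orthogonally

$$\nu(x)^\perp=V^0\oplus V^1\oplus\dots\oplus V^m,$$

with $V^1,\dots,V^m$ invariant and irreducible. By invariance, transport extends this decomposition continuously to all of $U$.

At each $z\in U$, the space $D_z$ lies in a single summand. If $\dim D_z=1$, it lies in $V^0$ by Step 1. Otherwise, a skew map of rank two that preserves the decomposition has its range in one summand, because its restrictions have even rank. Any two independent vectors of $D_z$ therefore lie in a common summand, and so does all of $D_z$.

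The sets on which $D_z$ lies in a given summand are closed and disjoint, and finitely many of them cover $U$. Since $U$ is connected, one of them is $U$. By Step 2 that summand is the whole space. One of the following therefore holds.

(I) $\mathfrak g_x$ contains all constant fields, so $G_x$ contains all translations.

(II) $\mathfrak g_x$ contains no nonzero constant field, its linear parts act irreducibly, and $\dim D_z\ge2$ throughout $U$.

**Step 4: in case (II), $f$ is a network.** Choose an origin in $H_x$. Each element of $\mathfrak g_x$ is determined by its linear part $L$, so it has the form $\theta\mapsto L\theta+a(L)$. Here $a$ is linear and

$$a([L,L'])=L\,a(L')-L'a(L).$$

Let $L_1,L_2,\dots$ be an orthonormal basis of the linear parts for the trace inner product. The operator $\mathcal C=-\sum L_k^2$ commutes with all of them. It is invertible because the action is irreducible and nonzero. Put $w=\sum L_k\,a(L_k)$. Then

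$$Lw=\sum_k\big([L,L_k]\,a(L_k)+L_k\,a([L,L_k])\big)+\sum_kL_k^2\,a(L)=-\mathcal C\,a(L).$$

The first sum vanishes because $\operatorname{ad}L$ is skew for the trace inner product. All the fields in $\mathfrak g_x$ thus vanish at $\mathcal C^{-1}w$, and $G_x$ fixes this point.

Transporting the fixed point gives a smooth function $\theta(z)\in H_z$ with $\partial_i\theta=\rho_i\nu$ and $B_{ij}(\theta(z))=0$ for all directions $i,j$. As $\dim D_z\ge2$, formula (A.1) forces every $\rho_i$ to vanish. So $\theta(z)$ is constant, and $f=\theta^T\varphi$.

**Step 5: conclusion.** For (a), Step 4 shows that we are in case (I). Conjugation by transport gives all translations at every point of $X$. Going out to a point and returning along the same path does not change the holonomy, so the loop can visit any finite set. To join two points of $M$, follow a suitable loop and then any path between their base points.

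For (b), the constant curve $\theta_*$ is horizontal and transport is isometric, so the condition is necessary. Since $G_x$ has a fixed point, we are in case (II). Take $\theta_*$ as origin. Simons' theorem [17] states the following: if a connected irreducible group of orthogonal maps is not transitive on the unit sphere, then every algebraic curvature tensor with values in its Lie algebra is invariant under the group.

Take $J\in\mathfrak g_x$ of rank two. Then $R(v,w)=\langle Jv,w\rangle J$ is such a tensor, being a multiple of the curvature of a two-sphere times a flat factor. If $G_x$ were not transitive, the range of $J$ would be invariant and hence the whole space. Then $G_x=SO(2)$, which is transitive. So $G_x$ is transitive on spheres about $\theta_*$, and (b) follows.

For (c), Nagano's theorem [8] says that an analytic manifold is partitioned into integral manifolds of the Lie algebra generated by a family of analytic vector fields. Horizontal curves stay in one such manifold. By (a) there is only one, so the horizontal fields and their brackets span every tangent space of $M$. Chow's theorem [8] then joins any two points of a connected open subset by a horizontal curve within it. ∎

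## A.2 Proof of Theorem 2

Let $\Gamma$ be a path or a periodic loop, and let $\Theta$ be horizontal over it with $\Theta(0)=\theta_0$. Put $x_k=\Gamma(\sigma_k)$, where $0=\sigma_0<\sigma_1<\cdots$. On the compact range of $\Gamma$, the numbers $a_k=\gamma|\varphi(x_k)|^2$ lie in $[a,2-a]$ for some $0<a<1$. Constants below do not depend on the parameters $T$ and $c$.

First,

$$|\theta_{k+1}|^2-|\theta_k|^2=\gamma\big(2r_kf(x_k)-(2-a_k)r_k^2\big)\le\gamma f(x_k)^2/a.$$

Hence $|\theta_k|\le C\sqrt{1+k}$.

Set $\theta(\sigma)=\theta_{k+1}$ on $(\sigma_k,\sigma_{k+1}]$, and let $R(\sigma)=r_{\theta(\sigma)}(\Gamma(\sigma))$. An update multiplies the error at $x_k$ by $1-a_k$. On that interval, therefore,

$$|R(\sigma)|\le(1-a)|r_k|+C(\sigma_{k+1}-\sigma_k)\sqrt{1+k},\qquad R(\sigma_{k+1})=r_{k+1}. \tag{A.2}$$

The jumps of $\theta(\sigma)$ are along $\nu$, so $F^T\theta$ is continuous. Between jumps its derivative is $-(\nu^T\theta)F^T\nu'$, and $\nu^T\theta=h-R/|\varphi|$. Subtracting (2.2) and integrating gives

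$$|\theta(\sigma)-\Theta(\sigma)|\le C\Big(|R(\sigma)|+\int_0^\sigma|R|\Big). \tag{A.3}$$

For (a), choose $\Gamma$ by Theorem 1 so that $\Theta(1)=\theta^\sharp$, and take $\sigma_k=k/T$. Since $r_0=0$, (A.2) gives $|R|\le CT^{-1/2}$. By (A.3), $|\theta-\Theta|\le CT^{-1/2}$ on $[0,1]$. It remains to take $T$ large.

For (b), we have $\sigma_{k+1}-\sigma_k\le c(1+k)^{\alpha-1}$. Then (A.2) gives $|R|\le Cc(1+k)^{\alpha-1/2}$ on the $k$th interval, and (A.3) gives $|\theta-\Theta|\le Cc(1+\sigma)$. At integers $m$ we have $\Theta(m)=\theta_0+mv$. Transport within one period is an isometry, so $|\Theta(\sigma)|=|v|\sigma+O(1)$. ∎

## A.3 Proof of the Corollary

By (A1) and full support, there is $\lambda<1$ with

$$\mathbb E\,|(I-\gamma\varphi\varphi^T)\theta|^2\le\lambda^2|\theta|^2\quad\text{for all }\theta.$$

If $f$ is a network, this gives geometric convergence in mean square, and hence almost sure convergence. In general, Minkowski's inequality gives $\sup_k\mathbb E|\theta_k|^2<\infty$. By Fatou's lemma, almost surely some ball of integer radius about the origin is visited infinitely often.

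Suppose $f$ is not a network. Fix such a closed ball, a target $\theta^\sharp$ and $\epsilon>0$. Each update is a non-expansive affine map. A sweep through $N$ inputs with independent vectors $\varphi(x)$ is a strict contraction, so repeated sweeps shrink the ball to a set of arbitrarily small diameter. Repeating one input $x_0$ then brings this set arbitrarily close to a point of $H_{x_0}$. From that point we apply Theorem 2(a).

We obtain a finite list of inputs that maps the whole ball to within $\epsilon$ of $\theta^\sharp$. By continuity all nearby lists do the same, and they have positive probability. By the conditional Borel–Cantelli lemma, infinitely many visits to the ball almost surely produce infinitely many visits near $\theta^\sharp$. Countably many balls, targets and values of $\epsilon$ suffice. The targets include a hyperplane, and $N\ge2$ by (A2), so the sequence is unbounded. ∎

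## A.4 Proof of Theorem 3

Apply Theorem 1 within $W$ to choose $\Gamma$ and $\Theta$ as in A.2. Prescribe $y(t)=\Gamma(\sigma(t))$, with $\sigma=t/T$ for (a) and $\sigma$ given by (3.1) for (b). For $T\ge1$ and $c\le1$, the derivatives of $y$ of orders $1,\dots,n$ are $O(\dot\sigma)$. Thus $x(t)$ stays in a fixed compact set, within $C\dot\sigma$ of the rest state $\bar x=(y,0,\dots,0)$.

The following estimates hold in each channel. By (5.1),

$$\frac{d}{dt}\Big(e^TPe+\frac{|\theta|^2}{\gamma}\Big)=-e^TQe+2sf(x)\le C.$$

Hence $|e|+|\theta|\le C\sqrt{1+t}$. Put $R=r_\theta(\bar x)$, $a=|\varphi(\bar x)|^2$ and $z=(e,R)$. Then

$$\dot z=\mathcal A(a)z+O\big(\dot\sigma\sqrt{1+t}\big),\qquad \mathcal A(a)=\begin{pmatrix}A&b\\-\gamma a\,b^TP&0\end{pmatrix}.$$

The matrix $\mathcal A(a)$ is Hurwitz for each $a>0$. Indeed, along its flow $e^TPe+R^2/(\gamma a)$ has derivative $-e^TQe$, and $e\equiv0$ forces $R=0$.

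Let $S(a)$ solve $S\mathcal A+\mathcal A^TS=-I$. It is smooth and positive definite on the compact range of $a$, and $\dot S=O(\dot\sigma)$. For large $T$ or small $c$ we have $\|\dot S\|\le\frac12$. Since $z(0)=0$, the Lyapunov function $z^TSz$ gives

$$|z(t)|\le C\int_0^te^{-\lambda(t-t')}\,\dot\sigma(t')\sqrt{1+t'}\,dt'$$

for some fixed $\lambda>0$. This is at most $CT^{-1/2}$ in case (a), and at most $Cc(1+t)^{\alpha-1/2}$ in case (b). The same bounds hold for $\dot z$. By inversion, they hold for all the quantities (5.2). The control $u=y^{(n)}-f(x)$ is bounded.

In the chosen channel, $F^T\varphi(\bar x)=0$, so $F^T\dot\theta=O(|s|\dot\sigma)$. Comparison with (2.2), as in (A.3), gives

$$|\theta(t)-\Theta(\sigma(t))|\le C\Big(|z(t)|+\int_0^t|z|\,\dot\sigma\,dt'\Big).$$

The right side is $O(T^{-1/2})$ in case (a), and at most $Cc(1+\sigma)$ in case (b). Both conclusions follow as in A.2. ∎

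## A.5 Proof of Theorem 4

The function in (a) has derivative

$$-e^TQe+2s\,r_{\theta_*}(x)-2\Delta|s|\le0.$$

This proves (a). Assume from now on that $\Delta<E$.

**Step 1: the set $\mathcal S$.** Let $K$ be the convex hull of $\{(\varphi(x),f(x)):x\in\Omega\}$, and write its points as $(p,q)$. It lies in the hyperplane $p_1=1$. Since $E>0$, the functions $\varphi_1,\dots,\varphi_N,f$ are independent. So $K$ has nonempty interior $K^\circ$ in that hyperplane. Define

$$\mathcal Z=\{(p,m):(p,m+\Delta)\in K^\circ\text{ and }(p,m-\Delta)\in K^\circ\},$$

$$\mathcal S=\{\theta:(p,p^T\theta)\in\mathcal Z\text{ for some }p\}.$$

We claim that $\mathcal Z$ is nonempty. The convex set $\frac12(K-K)$ lies in the space $p_1=0$. Its interior there is $\frac12(K^\circ-K^\circ)$, which contains the origin. If $\mathcal Z$ were empty, $(0,\Delta)$ would lie outside this interior. There would then be a nonzero functional $\beta q-\theta^Tp$ on that space, bounded above by $\beta\Delta$ on $\frac12(K-K)$.

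Since the origin is interior, $\beta\Delta>0$, and we may take $\beta=1$. The oscillation of $r_\theta$ on $\Omega$ is then at most $2\Delta$. Adjusting the bias gives $E\le\Delta$, a contradiction.

Thus $\mathcal S$ is open, and it is the union of the hyperplanes $p^T\theta=m$ over the nonempty convex set $\mathcal Z$. It is connected, because adding $m-p^T\theta$ to the bias moves $\theta$ continuously from one of these hyperplanes to another. For $\Delta=0$, we have $\theta\in\mathcal S$ exactly when $q-p^T\theta$ takes both signs on $K$, that is, when $r_\theta$ takes both signs on $\Omega$.

**Step 2: an averaged system.** For measurable $(p(t),q(t))\in K$, consider

$$\dot e=Ae+b\,(q-p^T\theta-\Delta\operatorname{sgn}s),\qquad\dot\theta=\gamma sp. \tag{A.4}$$

Solutions exist for all time [6]. We use the norm $\|(e,\theta)\|^2=e^TPe+|\theta|^2/\gamma$. Since $\operatorname{sgn}$ is monotone, the difference $(\delta e,\delta\theta)$ of two solutions satisfies

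$$\frac d{dt}\|(\delta e,\delta\theta)\|^2\le-\delta e^TQ\,\delta e. \tag{A.5}$$

In particular, solutions are unique.

For constant $(p,q)$, the points $(0,\theta)$ with $|q-p^T\theta|\le\Delta$ are equilibria. Comparing a solution with one of them shows that it is bounded and that $e\in L^2$. As $\dot e$ is bounded, $e\to0$. Any limit point therefore starts a solution with $e\equiv0$, and so is one of these equilibria. By (A.5) the solution converges to it.

**Step 3: small moves.** Start at $(0,\theta)$, and hold $q=p^T\theta+\Delta+\eta$ constant, with $\eta>0$. The weights move along $p$. The point $(0,\theta+\eta p/|p|^2)$ is an equilibrium, so by (A.5) the state stays within $C\eta$ of its start. The limit is $(0,\theta+\mu p)$, with

$$\eta\le\mu|p|^2\le2\eta.$$

The lower bound is the equilibrium condition, and the upper bound comes from (A.5). Similarly, $q=p^T\theta-\Delta-\eta$ gives a move along $-p$.

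Near any point of $\mathcal S$ there is a basis $p^1,\dots,p^N$ of $\mathbb R^N$ such that

$$\big(p^i,\ (p^i)^T\theta\pm(\Delta+\eta)\big)\in K$$

for all nearby $\theta$ and all small $\eta$. This holds because $K^\circ$ is open in the hyperplane $p_1=1$. By compactness, any path in $\mathcal S$ is uniformly approximated by a broken line in such directions. Finitely many small moves follow this broken line to within $O(\eta)$, with $e=O(\eta)$.

To enter $\mathcal S$ from an arbitrary state, fix $(p,m)\in\mathcal Z$ and first hold $q=m$. The limit has $|m-p^T\theta|\le\Delta$. Small moves along $\pm p$ toward the hyperplane $p^T\theta=m$ use only values $|q-m|\le\Delta+\eta$, which are admissible for small $\eta$. They bring $p^T\theta$ within $2\eta$ of $m$, and hence bring $\theta$ into $\mathcal S$.

Each move may be stopped after a long finite time. By (A.5), the finitely many errors so introduced are not amplified. This proves (b) for the system (A.4), with piecewise constant coefficients on a finite interval.

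**Step 4: realization by the plant.** By rapid switching, these coefficients are a weak-$*$ limit of functions $(\varphi,f)(z(t))$, where $z$ is piecewise constant with values in $\Omega$.

Given such a $z$, divide time into short intervals on which it is constant. On most of each interval, let $y$ be the polynomial of degree less than $n$ whose state at the left end is $z$. Use the small remaining fraction of time to join these pieces smoothly, beginning from the given plant state. For $n=1$, join them monotonically, so that the state stays in $\Omega$. Since $(\varphi,f)$ is continuous and bounded, $(\varphi,f)(x(t))$ is arbitrarily close to $(\varphi,f)(z(t))$ in $L^1$.

We thus have smooth outputs for which the coefficients of (5.1) converge weak-$*$ to those of (A.4). The corresponding solutions are uniformly Lipschitz. Along a subsequence they converge uniformly, and the selected values of $\operatorname{sgn}s$ converge weak-$*$ to an admissible selection. The limit solves (A.4), so by uniqueness it is the solution of Step 3.

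Inversion now gives a reference of class $C^{n-1}$. The error equations of the closed loop contain only the reference and its first $n-1$ derivatives. The computation behind (A.5), with Gronwall's inequality for the smooth terms, shows that their solution depends continuously on these in the uniform norm. We may therefore replace the reference by a smooth approximation with the same initial values. ∎

## A.6 Proof of Theorem 5

The chosen node is a smooth function of $(x_1,x_2^2)$ with a non-degenerate maximum at its center. Hence $\mathcal O$ has an equation $x_2^2=G(x_1)$, where $G$ is positive between two simple zeros. It is the orbit of a smooth periodic solution $y_0$ of $\ddot y=G'(y)/2$.

Subtracting the level from the node gives a network $w=\omega^T\varphi$ that vanishes on $\mathcal O$. It satisfies $\partial_2w\ne0$ at the points of $\mathcal O$ with $x_2\ne0$. Let $Z$ be the space of weight vectors whose networks vanish on $\mathcal O$, and write $\theta=\theta^Z+\theta^\perp$.

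Along $y_0$, the component $\theta^Z$ is constant, and $(e,\theta^\perp)$ satisfies a periodic linear system. The homogeneous part does not increase the norm of A.5. If it preserves that norm over a period, then $e\equiv0$, and $\theta^\perp$ is constant and lies in $Z$, so it is zero. The system is therefore exponentially stable and has a unique periodic solution. Denote the value of $s$ on this solution by $s_0$.

We have $s_0\not\equiv0$. Otherwise $\theta^\perp$ would be constant and $\frac d{dt}e^TPe=-e^TQe$. Periodicity would give $e\equiv0$, and $f$ would agree with a network on $\mathcal O$.

For smooth $\eta$ with the period of $y_0$, put $\mathcal L\eta=\eta\,\partial_1w+\dot\eta\,\partial_2w$, evaluated along the orbit. Since $\mathcal L\dot y_0=0$, we have

$$\mathcal L(\beta\dot y_0)=\dot\beta\,\dot y_0\,\partial_2w$$

for every smooth periodic $\beta$. If $s_0\mathcal L\eta$ had mean zero for every $\eta$, then $s_0\dot y_0\,\partial_2w$ would be constant. It vanishes at the turning points, so this would force $s_0\equiv0$. We can therefore fix $\eta$ so that $s_0\mathcal L\eta$ has mean one.

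Steer the output smoothly onto $y_0$. Follow $y_0$ until $(e,\theta^\perp)$ is within $c$ of the periodic solution; during this wait $\theta^Z$ does not change. Restart the clock at the end of a period, and prescribe

$$y=y_0+\varepsilon(t)\eta,\qquad\varepsilon(t)=c(1+t)^{-1/2}.$$

The projection of $\varphi(x)$ onto $Z$ is now $O(\varepsilon)$.

Let $D$ be the deviation of $(e,\theta^\perp)$ from the periodic solution. As long as $|D|\le1$, we have

$$|\dot\theta^Z|\le C\varepsilon,\qquad|\theta^Z|\le C\big(1+c\sqrt{1+t}\big),\qquad\varepsilon|\theta^Z|\le Cc.$$

The deviation satisfies the exponentially stable system with a forcing of size $O(\varepsilon(1+|\theta^Z|))=O(c)$. So $|D|\le Cc$. For small $c$ this is less than one, and the estimates hold for all time. It follows that

$$\omega^T\dot\theta=\gamma s\,w(x)=\gamma\varepsilon\Big(s_0\mathcal L\eta+O(c)+O\big((1+t)^{-1}\big)\Big).$$

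Integrating, for small $c$ and large $t$ we obtain $\omega^T\theta(t)\ge\gamma c\sqrt t$.

Finally, $e$ and $\theta^T\varphi(x)$ are bounded, and hence so is $\dot e$. The reference $y-e_1$ is therefore bounded together with its first two derivatives. ∎
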